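# Finding the Topology of Decision Boundaries: A Sharp Overlap Threshold and Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The homology of a decision boundary measures the complexity of a classification problem, and active learning can reduce the number of labels needed to find it. The guarantee of Li, Dasarathy, Ramamurthy and Berisha requires the classes to overlap only within distance $w<(3-\sqrt8)\tau$ of a boundary of reach $\tau$, and its query bound grows with the unlabeled pool. We give an algorithm that works for every $w<\tau$, recovers the boundary up to ambient isotopy, and has a query bound independent of the pool size. No algorithm works for $w>\tau$. When the data have mass throughout a tube around the boundary, the algorithm uses $O(\beta^{-1}\log(m/\delta)+N)$ labels, for fixed dimension and fixed ratios of length scales. Here $N$ is a covering number of the boundary, $m$ bounds its number of components, $\beta$ measures class balance and $\delta$ is the failure probability. We prove a matching lower bound.

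## 1 Introduction

Choosing a model for a dataset is easier when one knows how complicated its decision boundary is. Topological summaries provide this information [2], but computing them from a fully labeled sample spends most of the labels far from the boundary.

In this paper, we ask how much class overlap the recovery of this topology can tolerate, and how many labels it needs. Our starting point is the theorem of Li et al. [1]. They run the $S^2$ algorithm [4] on a pool of $n$ points and build a labeled Čech complex [2] at a resolution $\gamma$. If $w+\gamma<(3-\sqrt8)\tau\approx0.17\tau$, they recover the homotopy type of the boundary with

$$O\Big(\frac1\beta\log\frac1{\beta\delta}+n\,N_{w+\gamma}\,h_{w+\gamma}\log n\Big)\tag{1}$$

labels, where $N_{w+\gamma}$ is a covering number and $h_{w+\gamma}$ bounds the mass of a ball. They leave open both a weaker overlap condition and a better query bound.

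Several other results bear on these questions. The constant $3-\sqrt8$ comes from Niyogi, Smale and Weinberger [3]. The tight analysis of unions of balls by Attali et al. [5, Propositions 5 and 8] allows noise up to $(1-1/\sqrt2)\tau\approx0.29\tau$ for very dense samples. The usual sandwich argument for persistent homology [6, 7] needs $w<\tau/2$. Chazal et al. [8] show that two hypersurfaces are isotopic when their Hausdorff distance is below both reaches, a statement that compares two given surfaces. On the side of labels, the refined analysis of $S^2$ [4, Theorem 1] can reduce the factor $\log n$ in (1). It still pays for the endpoints of all cut edges, whose number grows with the pool. Minimax bounds are known for passive homology inference [9, 10]. We know of none for the active problem.

Our contributions are the following.

- **Overlap.** Under the mass assumptions of [1], we recover the ambient isotopy type for every $w<\tau$, and we compute the Betti numbers in polynomial time in fixed dimension. The threshold $\tau$ is sharp.
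- **Labels.** We remove the pool size from (1). The new bound is optimal up to one logarithm under the mass assumptions of [1], and up to a constant under a mass assumption on a tube.

## 2 Preliminaries

This section fixes the model and states the geometric results used by our estimators. Their proofs are in Appendices A and B.

### 2.1 The Boundary and the Data

Let $d\ge2$. We write $B_t(x)$ for a closed ball in $\mathbb R^d$ and $\mathrm{Tub}_t(A)=\{x:\mathrm{dist}(x,A)\le t\}$. A *hypersurface* is a nonempty compact $C^1$ submanifold of dimension $d-1$ without boundary, possibly disconnected. A closed set has *reach* at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point in it.

A *signed distance* of a hypersurface $\mathcal M$ is a continuous function $s$ with $|s|=\mathrm{dist}(\cdot,\mathcal M)$ that changes sign across every component. We write $b_j$ for Betti numbers over a fixed prime field, and $N_t$ for the least number of $t$-balls centered on $\mathcal M$ that cover it.

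Let $p_{XY}$ be a distribution on $\mathbb R^d\times\{0,1\}$ with Bayes classifier $f$ and decision boundary $\mathcal M$.

**Assumption 1.** $\mathcal M$ is a hypersurface of reach at least $\tau$, and $f=\mathbf 1\{s>0\}$ off $\mathcal M$ for a signed distance $s$.

**Assumption 2.** $Y=f(X)$ whenever $X\notin\mathrm{Tub}_w(\mathcal M)$, where $0\le w<\tau$.

An oracle that returns Bayes labels is the noise-free special case. Throughout, we fix $\gamma>0$ such that

$$r:=w+3\gamma\le\tau .$$

Every choice of $\gamma$ allowed in [1] satisfies this.

The learner sees the features $\mathcal D=(x_1,\dots,x_n)$ of $n$ independent draws from $p_{XY}$ and queries their labels adaptively. The set of queried points is $\tilde{\mathcal D}$. The graph $G$ joins pool points at distance at most $\gamma$.

### 2.2 Recovering a Hypersurface from Coarse Information

Two boundaries that explain the same labels can be about $2w$ apart, which may exceed their reach. The following criterion covers this situation.

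**Proposition 1.** *Let $\mathcal M_0,\mathcal M_1$ be hypersurfaces of reach at least $r$, with signed distances $s_0,s_1$. Suppose that*

$$\{s_0\ge r\}\cap\{s_1\le-r\}=\emptyset=\{s_0\le -r\}\cap\{s_1\ge r\}.\tag{2}$$

*Then an ambient isotopy of $\mathbb R^d$ carries $\mathcal M_0$ onto $\mathcal M_1$.*

Ambient isotopic sets are homeomorphic, so they have the same homotopy type and homology. Proposition 1 implies the Hausdorff criterion of [8], which we also use.

**Corollary 1** (cf. [8]). *Two hypersurfaces of reach at least $r$ at Hausdorff distance less than $r$ are ambient isotopic.*

The Betti numbers can be computed directly from a sample whose noise is almost the reach.

**Proposition 2.** *Let $\mathcal M$ be a hypersurface of reach at least $r=w+3\gamma$, and let $S$ be a finite set with*

$$\mathcal M\subseteq\mathrm{Tub}_\gamma(S),\qquad S\subseteq\mathrm{Tub}_{w+\gamma}(\mathcal M).\tag{3}$$

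*For fixed $d$, the Betti numbers of $\mathcal M$ can be computed from $S,w,\gamma$ in time polynomial in $|S|$ and $\mathrm{diam}(\mathcal M)/\gamma$.*

## 3 Active Learning for Finding the Isotopy Type

### 3.1 The Algorithm

The algorithm takes $w$, $\gamma$ and two positive integers $n_0,k$. Fix a maximal subset of $\mathbb R^d$ with pairwise distances at least $\gamma/4$, and call its elements *sites*. To *probe* a site $z$ is to query the first $k$ pool points in $B_{\gamma/2}(z)$, or all of them if there are fewer.

A *cut point* is the midpoint of two queried points that have opposite labels and are at most $2\gamma$ apart. Let $S$ be the current set of cut points, with $\mathrm{dist}(\cdot,\emptyset)=\infty$.

**Label query phase.**

1. *Seed.* Query $n_0$ pool points chosen independently and uniformly.
2. *Trace.* While some unprobed site is within $5r$ of $S$, probe it.
3. *Search.* Let $G'$ be the subgraph of $G$ induced on the points at distance more than $2r$ from $S$. If no path in $G'$ joins oppositely labeled queried points, stop. Otherwise take a shortest such path $v_0,\dots,v_\ell$, find an oppositely labeled edge on it, and return to step 2.

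The edge in step 3 is found in rounds $j=0,1,\dots$. In round $j$, draw $I$ uniformly from $\{1,\dots,2^j\}$, put $i=\min(I,\ell)$, and query $v_i$ and $v_{\ell-i}$. As soon as $v_i$ disagrees with $v_0$, or $v_{\ell-i}$ with $v_\ell$, bisect that stretch of the path.

Random seeding and the bisection of shortest paths are taken from $S^2$ [4]. Tracing follows the idea of continuation methods [12], and the rounds are a randomized doubling search [13].

**Topology estimation phase.** We use two estimators.

- *Estimator A* returns any hypersurface $\widehat{\mathcal M}$ of reach at least $r$ that satisfies (3) in place of $\mathcal M$.
- *Estimator B* returns any hypersurface $\widehat{\mathcal M}$ of reach at least $r$, with a signed distance $\hat s$, such that $\mathrm{Tub}_r(\widehat{\mathcal M})\subseteq\mathrm{Tub}_\gamma(\tilde{\mathcal D})$ and every queried point with $|\hat s|>w$ has label $\mathbf 1\{\hat s>0\}$.

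Both are feasibility problems, and we make no claim about their running time. Proposition 2 does not require solving either.

### 3.2 Query Complexity of the Algorithm

We first record that cut points stay close to the boundary.

**Lemma 1.** *At all times, $S\subseteq\mathrm{Tub}_{w+\gamma}(\mathcal M)$.*

*Proof.* A cut point is within $\gamma$ of a point labeled $1$, where $s\ge-w$, and of a point labeled $0$, where $s\le w$. The function $s$ is $1$-Lipschitz. ∎

To find enough cut points, we need one of two conditions on the mass.

**Assumption 3.** For some $\rho>0$, one of the following holds.

**(a)** For all $p\in\mathcal M$ and $y\in\{0,1\}$, we have $P(X\in B_{\gamma/4}(p),\,Y=y)\ge\rho$ and $P(X\in B_\gamma(p))\le h$.

**(b)** For all $x\in\mathrm{Tub}_r(\mathcal M)$, we have $P(X\in B_{\gamma/4}(x))\ge\rho$.

Assumption 3 of [1] implies (a), with $\rho=\min_yP(Y=y)\rho^y_{\gamma/4}$ and $h=h_{w+\gamma}$ in the notation used there. Condition (b) asks for mass on a larger set. In exchange, it needs no upper bound on mass and says nothing about labels inside the overlap.

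Let $\Lambda$ be a number of $\gamma/4$-balls that suffices to cover $\mathcal M$ in case (a), or $\mathrm{Tub}_r(\mathcal M)$ in case (b), with centers in the covered set.

**Definition 1.** For a component $\mathcal M_i$ of $\mathcal M$ and a label $y$, consider the paths in $G$ that start in $\mathrm{Tub}_{\gamma/2}(\mathcal M_i)$ and whose vertices outside $\mathrm{Tub}_w(\mathcal M)$ all have label $y$. Let $W_i^y$ be the set of points with label $y$ that these paths reach. The pool is *$\beta$-balanced* if $|W_i^y|\ge\beta n$ for all $i$ and $y$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\delta\in(0,1/2]$, $\beta>0$, $m\ge b_0(\mathcal M)$ and $n\ge\rho^{-1}\log(8\Lambda/\delta)$. Run the algorithm with*

$$n_0=\Big\lceil\frac1\beta\log\frac{8m}\delta\Big\rceil,\qquad k=\begin{cases}\big\lceil\frac h\rho\log\frac{8\Lambda}\delta\big\rceil&\text{in case (a)},\\[2pt] 1&\text{in case (b)}.\end{cases}$$

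*Outside an event of probability at most $\delta$, the following hold whenever the pool is $\beta$-balanced.*

1. *With $C_d$ depending only on $d$,*
$$|\tilde{\mathcal D}|\le C_d\Big(\frac1\beta\log\frac m\delta+k\Big(\frac r\gamma\Big)^dN_r\Big).\tag{4}$$
2. *Estimator A in case (a), and Estimator B in case (b), has a feasible output. Every feasible output is ambient isotopic to $\mathcal M$.*
3. *In case (a), $S$ satisfies (3), so Proposition 2 computes the Betti numbers of $\mathcal M$.*

**Remark 1.** In [1], $\beta$ is the smallest relative size of a connected, identically labeled component of $G$. In case (a), outside the exceptional event, both labels occur within $\gamma/2$ of each $\mathcal M_i$, so $W_i^y$ contains such a component. The theorem therefore applies with the $\beta$ of [1]. One may always take $m=\lfloor1/\beta\rfloor$, by Lemma C.3. The pool size is that of [1], up to the constant inside the logarithm.

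**Remark 2.** Fix $d$ and $w/\gamma$. In case (a) we have $k=O(nh)$ and $N_r\le N_{w+\gamma}$. The second term of (4) thus improves on that of (1) by a factor of order at least $\log n$, and it does not grow with $n$. If the density is bounded above and below on a neighborhood of the tube, case (b) gives $O(N_r)$ for this term. The second term of (1) is then at least of order $N_r\log(N_r/\delta)\log n$.

The proof is in Appendix C. Its idea is that one cut point near a component lets step 2 follow that entire component, at a cost of $k$ labels per site. Step 3 is then needed at most once per component. One of the two labels occurs only in a bounded set, so the cost of a search depends on the size of $\mathcal M$ and not on the length of the path. The seeds ensure that no component is overlooked.

## 4 Optimality Results

We first show that the threshold in Assumption 2 cannot be raised.

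**Theorem 2.** *Let $w>\tau$. For every $n$ and $\epsilon>0$ there are two distributions that satisfy Assumption 1, have overlap within $\mathrm{Tub}_w(\mathcal M)$, and have different values of $b_0(\mathcal M)$, but whose fully labeled pools are at total variation distance at most $\epsilon$. For each $\gamma$, both parts of Assumption 3 hold with constants independent of $n$ and $\epsilon$.*

For the number of labels, call a distribution *$(\beta,m,N)$-admissible* if it satisfies Assumptions 1 and 2, has $b_0(\mathcal M)\le m$ and $N_r\le N$, and produces $\beta$-balanced pools with probability tending to $1$ as $n\to\infty$.

A family of distributions *requires $Q$ labels* if the following holds for every pool size. Any learner that returns the Betti numbers with probability at least $1-\delta$ on each member makes at least $Q$ queries in expectation on some member.

**Theorem 3.** *There are $c,C>0$, depending only on $d$, $w/\tau$ and $\gamma/\tau$, with the following property. Let $\delta\le1/8$, $\beta\le c$, $2\le m\le1/\beta$ and $N\ge Cm\log^2(m/\delta)$.*

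**(a)** *If $w>0$ and $H\ge C$, some finite admissible family satisfying Assumption 3(a) with $h/\rho\le H$ requires $c\,(\beta^{-1}\log(m/\delta)+HN)$ labels.*

**(b)** *Some finite admissible family satisfying Assumption 3(b) requires $c\,(\beta^{-1}\log(m/\delta)+N)$ labels.*

In this range, (4) has the optimal joint dependence on $\beta,m,\delta,N$ in case (b). In case (a) it is optimal up to the factor $\log(8\Lambda/\delta)$.

## 5 Conclusions

The topology of a decision boundary can be learned when the overlap is narrower than the reach, and in general cannot be learned when it is wider. The label cost consists of a term for discovering the components and a term for tracing them, and both are necessary.

We leave open the borderline $w=\tau$, the logarithm in case (a), and the optimal dependence on $d$ and $r/\gamma$. We also do not know an efficient construction of the isotopic hypersurface for $w$ close to $\tau$.

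## Broader Impact

This work is theoretical. Lower label costs could make topological model selection cheaper, and could also help an outsider map a proprietary classifier. Our constants are exponential in the dimension, so both uses are most relevant for low-dimensional features.

## Appendices

Appendix A proves the isotopy criteria, and Appendix B gives the algorithm for Betti numbers. Appendix C proves Theorem 1. Appendix D proves Theorems 2 and 3.

## A Sufficient Conditions for Isotopy

Let $\mathcal M$ be a hypersurface of reach at least $r$, with signed distance $s$ and unit normal $\nu$ pointing into $\{s>0\}$. We use the following standard consequences of [11, Theorem 4.8].

- **(F1)** $s(p+t\nu(p))=t$ for $p\in\mathcal M$ and $|t|\le r$, and every point with $|s|\le r$ has this form. The interiors of the tangent balls $B_r(p\pm r\nu(p))$ miss $\mathcal M$.
- **(F2)** On $\{|s|<r\}$, the gradient $\nabla s(p+t\nu(p))=\nu(p)$ exists and is locally Lipschitz.
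- **(F3)** Distinct components are at least $2r$ apart, and any union of components has reach at least $r$.
- **(F4)** For $-r<t\le t'\le r$, sliding along normals deformation retracts $\{s\ge t\}$ onto $\{s\ge t'\}$. The same holds for $-s$.

**Proof of Proposition 1.** Far from the origin both $|s_i|$ exceed $r$, so by (2) the signs of $s_0$ and $s_1$ agree there. Hence $\{s_0s_1\le0\}$ is compact. On this set $\min(|s_0|,|s_1|)<r$. Therefore (2) remains true with some $a\in(0,r)$ in place of $r$.

Define

$$\theta_i=\frac\pi{2a}\max\{-a,\min\{s_i,a\}\},\qquad g_i=\sin\theta_i,\qquad g_t=(1-t)g_0+tg_1 .$$

We have $\nabla g_i=\frac\pi{2a}\cos\theta_i\,\nabla s_i$ where $|s_i|<a$, and $\nabla g_i=0$ elsewhere. By (F2), $g_i$ is $C^1$ with Lipschitz gradient. Moreover $J_i=(g_i,\frac{2a}\pi\nabla g_i)$ is a unit vector of $\mathbb R^{d+1}$ at every point.

We claim that $g_t$ and $\nabla g_t$ never vanish together for $t\in[0,1]$. If they vanish at $x$, then $(1-t)J_0(x)+tJ_1(x)=0$. This forces $t=1/2$ and $J_1(x)=-J_0(x)$, so $\theta_1(x)=-\theta_0(x)$. If $|\theta_0(x)|=\pi/2$, this contradicts the choice of $a$. Otherwise $s_1(x)=-s_0(x)$ and $\nabla s_1(x)=-\nabla s_0(x)$. By (F1), the point

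$$x'=x+(a-s_0(x))\nabla s_0(x)$$

then has $s_0(x')=a$ and $s_1(x')=-a$, which is again a contradiction.

It follows that the vector field

$$V_t=-\frac{(g_1-g_0)\nabla g_t}{|\nabla g_t|^2+g_t^2}$$

is well defined, Lipschitz and compactly supported. Its flow is an ambient isotopy. Along a trajectory $x_t$, the function $u(t)=g_t(x_t)$ satisfies

$$u'=\frac{(g_1-g_0)\,u^2}{|\nabla g_t|^2+u^2},$$

so $|u'|\le C|u|$. By Gronwall's inequality, $u(0)=0$ if and only if $u(1)=0$. The time-one map therefore carries $\mathcal M_0=\{g_0=0\}$ onto $\mathcal M_1=\{g_1=0\}$. ∎

**Proof of Corollary 1.** Call the hypersurfaces $\mathcal M$ and $\mathcal M'$. For a component $\mathcal M_i$, let $K_i^{\rm in}$ and $K_i^{\rm out}$ be the sets of points at distance at least $r$ from $\mathcal M_i$ on its bounded and unbounded sides. Both are connected by (F4). By (F1), every closed $r$-ball meets one of them.

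The open $r$-tubes of the $\mathcal M_i$ are disjoint and cover $\mathcal M'$, and each meets $\mathcal M'$. Let $\Sigma$ be a component of $\mathcal M'$ in the $i$-th tube. It misses $K_i^{\rm in}\cup K_i^{\rm out}$, so the unbounded connected set $K_i^{\rm out}$ lies outside $\Sigma$. An inner tangent $r$-ball of $\Sigma$ must then meet $K_i^{\rm in}$. Hence $K_i^{\rm in}$ lies inside $\Sigma$.

Suppose a second component $\Sigma'$ lies in the same tube. The two tangent balls at a point of $\Sigma$ meet $K_i^{\rm in}$ and $K_i^{\rm out}$ respectively. Segments from the point of tangency to these meeting points join the two sets and avoid $\Sigma'$, by (F1). But $\Sigma'$ also separates the two sets, a contradiction. So each tube contains exactly one component of $\mathcal M'$.

A point at distance at least $r$ from $\mathcal M$ is thus enclosed by equally many components of $\mathcal M$ and of $\mathcal M'$. Choose both signed distances negative at infinity. Their signs are determined by the parity of this number, so (2) holds. ∎

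## B Computing the Betti Numbers

As in [6, 7], we read homology from the rank of an inclusion. We apply this idea to filled regions, one layer of nested components at a time. A filled region errs on only one side of the boundary, which is what allows noise up to the reach.

**Proof of Proposition 2.** Take a grid of closed cubes of diameter $\eta=\gamma/3$. Put $a=w+7\gamma/3$, so that $a+\eta<r$. Let $\mathcal T$ be the set of cubes that meet $\mathrm{Tub}_\gamma(S)$. Start with $\hat b_0=\dots=\hat b_{d-1}=0$, and repeat the following until $\mathcal T$ is empty.

1. Let $U$ be the unbounded component of $\mathbb R^d\setminus\bigcup\mathcal T$. Let $F=\mathbb R^d\setminus U$, which is a finite union of cubes. Let $E\subseteq F$ be the union of the grid cubes at distance at least $a$ from $U$.
2. Compute $e_j=\operatorname{rank}(H_j(E)\to H_j(F))$ and add $e_j+e_{d-1-j}$ to $\hat b_j$.
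3. Delete from $\mathcal T$ the cubes at distance at most $2a$ from $U$.

We maintain the following invariant: for some union $\mathcal M'$ of components of $\mathcal M$,

$$\mathcal M'\subseteq\bigcup\mathcal T\subseteq\mathrm{Tub}_a(\mathcal M'),\qquad \hat b_j=b_j(\mathcal M\setminus\mathcal M').$$

By (3), it holds initially with $\mathcal M'=\mathcal M$.

Let $\Omega$ be the complement of the unbounded component of $\mathbb R^d\setminus\mathcal M'$. Its boundary consists of the outermost components of $\mathcal M'$. Let $\sigma$ be the signed distance of $\partial\Omega$ that is positive inside $\Omega$. The set $\{\sigma<-a\}$ is unbounded, is connected by (F4), and misses $\bigcup\mathcal T$. Also $U$ misses $\mathcal M'$. Hence

$$\{\sigma<-a\}\subseteq U\subseteq\{\sigma<0\}.$$

By (F1), a point with $\sigma<0$ is at distance less than $a$ from $U$. A cube containing a point with $\sigma\ge a+\eta$ is at distance at least $a$ from $U$. Therefore

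$$\{\sigma\ge a+\eta\}\subseteq E\subseteq\Omega\subseteq F\subseteq\{\sigma\ge-a\}.$$

By (F4), $H_j(E)\to H_j(\Omega)$ is surjective and $H_j(\Omega)\to H_j(F)$ is injective. So $e_j=b_j(\Omega)$.

The Mayer–Vietoris sequence gives $\tilde H_j(\partial\Omega)\cong\tilde H_j(\Omega)\oplus\tilde H_j(\mathbb R^d\setminus\Omega)$. Alexander duality identifies the last summand with $H^{d-1-j}(\Omega)$. Thus step 2 adds exactly $b_j(\partial\Omega)$.

By (F3), each cube of $\mathcal T$ lies in the $a$-tube of exactly one component. Cubes in $\mathrm{Tub}_a(\partial\Omega)$ are within $2a$ of $U$ by (F1), so they are deleted. On a cube that meets $\mathcal M'\setminus\partial\Omega$ we have $\sigma\ge2r-\eta>2a$, so it is kept. The invariant now holds for $\mathcal M'\setminus\partial\Omega$.

Each round removes at least one component, and at the end $\hat b_j=b_j(\mathcal M)$. All operations are distance comparisons, graph searches and linear algebra on $O_d((\mathrm{diam}(\mathcal M)/\gamma)^d)$ cubes. ∎

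## C The Query Complexity Proof

Let $c_1,\dots,c_\Lambda$ be the centers of the cover defining $\Lambda$. Choose a site $z_j$ within $\gamma/4$ of $c_j$, so that

$$B_{\gamma/4}(c_j)\subseteq B_{\gamma/2}(z_j)\subseteq B_\gamma(c_j).$$

Every point of $B_{\gamma/2}(z_j)$ is within $\gamma$ of every point of $B_{\gamma/4}(c_j)$.

Let $\mathcal E$ be the event that each $B_{\gamma/4}(c_j)$ contains a pool point and, in case (a), that probing any $z_j$ would reveal both labels. We claim that

$$P(\mathcal E^c)\le\delta/2.\tag{5}$$

In case (b), $P(\mathcal E^c)\le\Lambda e^{-n\rho}\le\delta/8$.

In case (a), extend the pool to an infinite i.i.d. sequence and fix $j$ and $y$. The pool has no point labeled $y$ in $B_{\gamma/4}(c_j)$ with probability at most $e^{-n\rho}$. The first $k$ terms of the sequence that fall in $B_{\gamma/2}(z_j)$ all miss the label $y$ with probability at most $e^{-k\rho/h}$. If neither happens, the probe reveals $y$. Each of these $4\Lambda$ events has probability at most $\delta/(8\Lambda)$, which proves (5).

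Write $b=b_0(\mathcal M)$.

**Lemma C.1.** *Assume $\mathcal E$. If $p\in\mathcal M$ and all sites in $B_r(p)$ have been probed, then $\mathrm{dist}(p,S)<r$. In case (a), $\mathrm{dist}(p,S)\le\gamma$.*

*Proof.* In case (a), choose $j$ with $p\in B_{\gamma/4}(c_j)$. Probing $z_j$ gives a cut point in $B_{\gamma/2}(z_j)\subseteq B_\gamma(p)$.

In case (b), consider the segment $\{p+t\nu(p):|t|\le w+3\gamma/2\}$. The balls $B_{\gamma/4}(c_j)$ that meet it cover it, and their sites $z_j$ lie in $B_r(p)$. Color each such ball with the label of the point queried at $z_j$.

For a ball containing an end of the segment, that queried point has $|s|\ge w+\gamma/2$ and lies on the same side as the end. So both colors occur. The segment is connected and the balls are closed, so some point $x$ of the segment lies in balls of both colors. The two corresponding queried points are within $\gamma$ of $x$. Their midpoint is a cut point within $w+5\gamma/2<r$ of $p$. ∎

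When step 2 finishes, Lemma C.1 applies to every $p\in\mathcal M$ with $\mathrm{dist}(p,S)\le4r$. So on $\mathcal E$, the function $\mathrm{dist}(\cdot,S)$ takes no value in $[r,4r]$ on $\mathcal M$. Each component is therefore either *found*, with $\mathrm{dist}(\cdot,S)<r$ throughout, or *hidden*, with $\mathrm{dist}(\cdot,S)>4r$ throughout.

**Lemma C.2.** *Assume $\mathcal E$. There are at most $b$ searches. If every $W_i^y$ contains a seed, all components are found when the algorithm stops.*

*Proof.* A search produces a cut point $x$ within $\gamma/2$ of a vertex $v$ of $G'$. By Lemma 1, some $p\in\mathcal M$ is within $w+\gamma$ of $x$, and hence within $r$ of $v$. Before the search $\mathrm{dist}(v,S)>2r$, so the component of $p$ was hidden. After the next tracing step it is found. This proves the first claim.

Suppose $\mathcal M_i$ is hidden when the algorithm stops. Let $A$ be the set of pool points within $\gamma/2$ of $\mathcal M_i$. These points are more than $3r$ from $S$. Their closed $\gamma/2$-balls cover the connected set $\mathcal M_i$, and each meets it. Thus $A$ induces a connected subgraph of $G'$.

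Fix $y$, and take a path as in Definition 1 from $A$ to a seed in $W_i^y$. If the path stays more than $3r$ from $S$, it lies in $G'$. Otherwise let $v$ be its first vertex within $3r$ of $S$. Then

$$3r-\gamma<\mathrm{dist}(v,S)\le3r .$$

So $v$ is more than $r$ from every component, whether found or hidden. By the choice of path, $v$ has label $y=f(v)$.

A site within $\gamma/4$ of $v$ has been probed, so there is a queried point $v'$ within $3\gamma/4$ of $v$. It lies outside $\mathrm{Tub}_w(\mathcal M)$ on the same side as $v$, so it has label $y$. Also $\mathrm{dist}(v',S)>3r-2\gamma>2r$, so $v'$ is a vertex of $G'$.

In either case, $G'$ connects $A$ to a queried point with label $y$. This holds for both labels, which contradicts the stopping rule. ∎

**Lemma C.3.** *We have $b\le N_r$. If the pool is $\beta$-balanced, then $b\le1/\beta$.*

*Proof.* By (F3), an $r$-ball centered on $\mathcal M$ meets only one component. This gives the first claim.

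Let $R_i$ be the component of $\mathbb R^d\setminus\mathcal M$ that borders $\mathcal M_i$ from inside, and let $y_i$ be its Bayes label. The regions $R_i$ are distinct. By (F1), a point whose distance to $R_i$ lies in $(w,w+\gamma]$ is outside $\mathrm{Tub}_w(\mathcal M)$ and has Bayes label $1-y_i$.

The paths defining $W_i^{y_i}$ start within $\gamma/2$ of $R_i$, avoid such points, and take steps of length at most $\gamma$. Hence $W_i^{y_i}\subseteq\mathrm{Tub}_w(R_i)$. Distinct regions with the same label are at least $2r>2w$ apart. So the $b$ sets $W_i^{y_i}$ are disjoint, and each has at least $\beta n$ elements. ∎

**Lemma C.4.** *Given a $\beta$-balanced labeled pool in $\mathcal E$, with probability at least $1-\delta/4$ the searches use at most $C_d\big(\beta^{-1}\log(m/\delta)+N_r\log(r/\gamma)\big)$ labels in total.*

*Proof.* Let $y_\infty$ be the Bayes label of the unbounded region. Each component of $\mathcal M$ is connected and covered by $N_r$ balls of radius $r$, so its diameter is at most $2rN_r$. A point labeled $1-y_\infty$ is enclosed by a component or is within $w$ of one. All such points therefore lie in $b$ balls of radius $3rN_r$.

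On a shortest path in the induced subgraph $G'$, vertices whose indices have the same parity are more than $\gamma$ apart. By comparing volumes, the path has at most

$$L=2b\,(7rN_r/\gamma)^d$$

vertices labeled $1-y_\infty$.

One end of the path has this label. Hence each round $j\ge j_0:=\lceil\log_2(2L)\rceil$ is the last with conditional probability at least $1/2$. A search whose last round is $j$ uses at most $2(j+1)+j$ labels.

Let $T$ count the unsuccessful rounds with $j\ge j_0$ over all searches. The total cost is at most $b(3j_0+2)+3T$. The variable $T$ is stochastically dominated by the number of failures before the $b$-th success of a fair coin, so $\mathbb E(3/2)^T\le2^b$. By Markov's inequality, $T\le2b+3\log(4/\delta)$ with probability at least $1-\delta/4$.

Finally, $b\log N_r\le b\log b+N_r$. Lemma C.3 gives $b\log b\le\beta^{-1}\log m$ and $b\le N_r$. Substituting these bounds proves the lemma. ∎

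**Proof of Theorem 1.** Given a $\beta$-balanced pool, the seeds miss some $W_i^y$ with probability at most $2me^{-\beta n_0}\le\delta/4$. Together with (5) and Lemma C.4, this excludes an event of probability at most $\delta$. We work outside it.

*Labels.* By Lemma 1, probed sites lie within $6r$ of $\mathcal M$, and hence in $N_r$ balls of radius $7r$. Sites are $\gamma/4$-separated, so tracing uses at most $kN_r(57r/\gamma)^d$ labels. Adding $n_0$ and the bound of Lemma C.4 gives (4).

*Case (a).* All components are found, by Lemma C.2. Lemmas 1 and C.1 then give (3), so $\mathcal M$ is feasible for Estimator A. Any feasible $\widehat{\mathcal M}$ is within Hausdorff distance $w+2\gamma<r$ of $\mathcal M$, and Corollary 1 applies.

*Case (b).* All components are found, so every $z_j$ has been probed. Hence $\mathrm{Tub}_r(\mathcal M)\subseteq\mathrm{Tub}_\gamma(\tilde{\mathcal D})$, and $\mathcal M$ is feasible for Estimator B.

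Let $\widehat{\mathcal M}$ be feasible, and suppose that $\{s\ge r\}\cap\{\hat s\le-r\}$ is nonempty. This closed proper subset of $\mathbb R^d$ has a boundary point $x$, at which $s(x)=r$ or $\hat s(x)=-r$. So $x$ lies in the $r$-tube of one of the two hypersurfaces, and some queried point $v$ is within $\gamma$ of $x$.

Now $s(v)\ge r-\gamma>w$ forces $v$ to have label $1$, while $\hat s(v)<-w$ forces label $0$. This is a contradiction. The other intersection in (2) is empty for the same reason, and Proposition 1 applies. ∎

## D Proofs of the Lower Bounds

### D.1 The Overlap Threshold

**Proof of Theorem 2.** Choose a positive integer $j$ with $(2j+1)/(2j-1)\le w/\tau$, and put $R=(2j+1)\tau$. For $l\in\{j,j+1\}$, let $\mathcal M^{(l)}$ consist of the $l$ concentric spheres of radii

$$\frac{2i-1}{2l-1}R,\qquad i=1,\dots,l.$$

Its reach is $R/(2l-1)\in[\tau,w]$, and every point of $B_R(0)$ is within this distance of it. Let $s_l$ be its signed distance, negative at infinity.

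Let $X$ be uniform on $B_{R+r+\gamma}(0)$. Put $\xi=\min\{1/4,\epsilon/(2n)\}$ and

$$P(Y=1\mid X=x)=\begin{cases}\frac12+\xi\operatorname{sign}s_l(x)&\text{if }|x|\le R,\\0&\text{otherwise.}\end{cases}$$

The Bayes boundary is $\mathcal M^{(l)}$, and the overlap lies in $B_R(0)\subseteq\mathrm{Tub}_w(\mathcal M^{(l)})$. Both labels have conditional probability at least $1/4$ on $B_R(0)$, so Assumption 3 holds uniformly in $\xi$. The two labeled pools can be coupled to differ with probability at most $2n\xi\le\epsilon$. ∎

### D.2 Two Tools for Theorem 3

We construct one family for each term of the bound. Theorem 3 follows by taking the family with the larger term. Constants may depend on $d$, $w/\tau$ and $\gamma/\tau$.

*Offsets.* Let $K$ be compact with reach at least $2\tau$. By [11, Theorem 4.8], the boundary of $\mathrm{Tub}_\tau(K)$ is a $C^1$ hypersurface with tangent $\tau$-balls on both sides at every point. It therefore has reach at least $\tau$. In all constructions, the Bayes region of label $1$ is such an offset.

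*Balance.* Let $A$ be a bounded connected open set with Bayes label $y$, on which $X$ has positive density, and whose closure meets $\mathcal M_i$. With probability tending to $1$, the pool points in $A$ are $\gamma/4$-dense in its closure. They then form a connected subgraph, and those labeled $y$ belong to $W_i^y$. To verify balance, it suffices to find such an $A$ with $P(X\in A,Y=y)>\beta$ for each $i$ and $y$.

### D.3 The Cost of Tracing

Let $K_0$ be a flat $(d-1)$-dimensional disc of radius $R\ge20\tau$ centered at $0$. In the concentric disc of radius $R/2$, choose $J\asymp(R/\tau)^{d-1}$ points $z_1,\dots,z_J$ at mutual distances at least $10\tau$. Let $K_j$ be $K_0$ with the open $2\tau$-ball about $z_j$ removed. Each $K_j$ has reach at least $2\tau$.

Put $\Omega_j=\mathrm{Tub}_\tau(K_j)$ and $\mathcal M^{(j)}=\partial\Omega_j$. The set $\Omega_0$ is contractible, while $\Omega_j\simeq S^{d-2}$ for $j\ge1$. By the duality formula in Appendix B, the Betti numbers of $\mathcal M^{(0)}$ sum to $2$ and those of $\mathcal M^{(j)}$ sum to $4$. Each boundary has at most two components and $N_r\le CJ$. Choose $R$ so that $N_r\le N$ and $J\ge cN$.

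Let $\mathcal X=\mathrm{Tub}_{3\tau}(K_0)$ and $D_j=\Omega_0\setminus\Omega_j\subseteq B_{3\tau}(z_j)$. Define distributions $P_0,\dots,P_J$ as follows.

- In case (b), $X$ is uniform on $\mathcal X$ and $Y=\mathbf 1\{X\in\Omega_j\}$. Assumption 3(b) holds. Set $q=1$.
- In case (a), $X$ is uniform on $\mathcal X\setminus\bigcup_iD_i$. The label $\mathbf 1\{X\in\Omega_j\}$ is flipped with probability $q\le1/4$ inside $\mathrm{Tub}_w(\mathcal M^{(j)})$.

We check Assumption 3(a) in the second case. Each $p\in\mathcal M^{(j)}$ lies on a $\tau$-ball contained in the support. If $p\in\mathcal M^{(0)}$, take the outer tangent ball of $\mathcal M^{(0)}$. Otherwise take the inner tangent ball of $\mathcal M^{(j)}$, which lies in $\Omega_j\cap B_{5\tau}(z_j)$.

The part of this ball within $\min(w,\gamma/4)$ of $p$ has volume at least $c\tau^d$, and each label has conditional probability at least $q$ there. Hence $h/\rho\le C'/q$ for a constant $C'$, and we set $q=C'/H$.

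For balance, use $\operatorname{int}\mathcal X\setminus\Omega_0$ and the components of $\operatorname{int}\Omega_0\cap\{|x|>3R/4\}$. Each has mass at least $c$, and every boundary component touches one of each label.

Fix $j\ge1$, and run a learner under $P_0$ and $P_j$ with the same pool and the same internal randomness. Given the pool, couple the two labels of each point, independently across points. This can be done so that they differ with probability at most $q$ in $B_{4\tau}(z_j)$ and never differ elsewhere.

Let $Q_j$ be the number of points queried in this ball. Whether a point is ever queried under $P_0$ does not depend on its own labels. So the runs diverge with probability at most $q\,\mathbb E_0Q_j$. Their answers must differ with probability at least $1-2\delta$. The balls are disjoint, and summing over $j$ gives

$$\mathbb E_0|\tilde{\mathcal D}|\ge(1-2\delta)J/q .$$

This is at least $cHN$ in case (a) and $cN$ in case (b).

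### D.4 The Cost of Discovery

Put $\ell=4\lceil\log_4(m/\delta)\rceil$. In a coordinate plane, with $8\tau$ as the unit of length, consider the square $[0,2\ell+1]^2$. Its *rows* are $[0,2\ell+1]\times[2i-1,2i]$ for $1\le i\le\ell$, and its *columns* are their transposes.

A *comb* is a union of $\ell/2$ rows and one column, with each concave corner filled in by a circular arc of radius $2\tau$. It is contractible and has reach at least $2\tau$. Its $\tau$-offset in $\mathbb R^d$ has a connected boundary with $N_r\le C\ell^2$, and lies within $3\tau$ of the chosen rows and column.

Any point is within $3\tau$ of at most one row and at most one column. So for any $t\le\ell/4$ points, the offset of a uniformly random comb misses all of them with probability at least

$$\Big(1-\frac t\ell\Big)\prod_{i=0}^{t-1}\frac{\ell/2-i}{\ell-i}\ \ge\ \frac34\,4^{-t}.\tag{6}$$

Take squares numbered $0,\dots,J$, at mutual distances at least $8\tau$, and let $X$ be uniform on the union of their $3\tau$-neighborhoods. Square $0$ holds a fixed comb. The family consists of all ways to put one comb in each of at most $m-1$ other squares. Labels are noise-free and equal $1$ on the offsets.

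Each offset has mass at least $c/J$. So does the connected shell at distance between $\tau$ and $2\tau$ from its comb. The family is therefore admissible for $J=\lfloor c'/\beta\rfloor$ with $c'$ small, and we may assume $J\ge4$. It satisfies Assumption 3(b), and Assumption 3(a) with $h/\rho\le C$.

Suppose a learner is correct with probability at least $1-\delta$, and makes at most $Q$ queries in expectation, on every member.

*Dependence on $\delta$.* Consider the member with no added comb. The neighborhood of some square $j\ge1$ receives at most $Q/J$ queries in expectation. Put $t=\lfloor4Q/J\rfloor$. If $t>\ell/4$, then $Q\ge J\ell/16$, which is the full bound.

Otherwise, by Markov's inequality, with probability at least $3/4-\delta\ge1/2$ the learner makes at most $t$ queries there and answers $b_0=1$. Add a random comb to square $j$. By (6), the run is unchanged and the answer is wrong with probability at least $\frac384^{-t}$. Hence $\delta\ge\frac384^{-t}$. Since $\delta\le1/8$, this gives

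$$Q\ge\frac J8\log_4\frac1\delta.\tag{7}$$

*Dependence on $m$.* By (7), we may assume that $m$ exceeds a large constant. Put $m'=\min\{m,\lfloor J/4\rfloor\}$, which is at least $cm$ because $m\le1/\beta$. Put $t=\lfloor\frac12\log_4m'\rfloor\le\ell/4$, and suppose that $Q\le tJ/400$.

Give each square $j\ge1$ a random comb independently with probability $\lambda=m'/(100J)$. By two applications of Markov's inequality, the following hold together with probability at least $0.98-\delta$: fewer than $m'$ combs are added, at most $tJ/4$ queries are made, and the answer is correct.

Call a square $j\ge1$ *quiet* if its neighborhood received at most $t$ queries and all of them returned $0$. On the event just described, at least $J/2$ squares are quiet.

Condition on the pool, the internal randomness and the observed labels. The likelihood factors over squares, so their contents remain independent. A quiet square is occupied with conditional probability

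$$\frac{\lambda\alpha}{\lambda\alpha+1-\lambda}\in\Big[\tfrac34\lambda4^{-t},\,\lambda\Big],$$

where $\alpha\ge\frac344^{-t}$ is the miss probability bounded in (6). If at least $J/2$ squares are quiet, the number of combs is therefore a sum of independent Bernoulli variables with variance $v\ge c\sqrt{m'}$.

The characteristic function of such a sum has modulus at most $e^{-v(1-\cos\theta)}$. By Fourier inversion, no value has probability above $C/\sqrt v$. It follows that $0.98-\delta\le C(m')^{-1/4}$, which is false for large $m$.

Hence $Q>tJ/400\ge cJ\log m$. Together with (7), this gives $Q\ge c\beta^{-1}\log(m/\delta)$ and completes the proof of Theorem 3. ∎

## References

[1] W. Li, G. Dasarathy, K. N. Ramamurthy and V. Berisha. Finding the homology of decision boundaries with active learning. *NeurIPS*, 2020. arXiv:2011.09645.

[2] K. N. Ramamurthy, K. R. Varshney and K. Mody. Topological data analysis of decision boundaries with application to model selection. *ICML*, 2019. arXiv:1805.09949.

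[3] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

[4] G. Dasarathy, R. Nowak and X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015. arXiv:1506.08760.

[5] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson and M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. *SoCG*, 2024. arXiv:2206.10485.

[6] F. Chazal and A. Lieutier. Weak feature size and persistent homology: computing homology of solids in $\mathbb R^n$ from noisy data samples. *SoCG*, 2005.

[7] D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37, 2007.

[8] F. Chazal, A. Lieutier, J. Rossignac and B. Whited. Ball-map: homeomorphism between compatible surfaces. *Int. J. Comput. Geom. Appl.* 20, 2010.

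[9] S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh and L. Wasserman. Minimax rates for homology inference. *AISTATS*, 2012. arXiv:1112.5627.

[10] S. Balakrishnan, A. Rinaldo, A. Singh and L. Wasserman. Tight lower bounds for homology inference. arXiv:1307.7666, 2013.

[11] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[12] E. L. Allgower and P. H. Schmidt. An algorithm for piecewise-linear approximation of an implicitly defined manifold. *SIAM J. Numer. Anal.* 22, 1985.

[13] J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. *Inform. Process. Lett.* 5, 1976.
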